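# The Bayes regret of communicating Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the asymptotic regret of the Bayes-optimal learner in average reward Markov decision processes (MDPs) with unknown rewards and transitions. For multi-armed bandits, Lai (1987) showed that this regret is an explicit multiple of $\log^2T$. We extend his law, with its exact constant, to all communicating transition structures under priors of Dirichlet type, subject to one condition: the prior must put more than one pseudo-count on the exits of every set of states in which a learner can get stuck. If the smallest such count $\kappa$ is at most one, the Bayes regret is at most $T^{1-\kappa}$ up to logarithmic factors. This exponent is exact whenever every state has a waiting action, so the threshold $\kappa=1$ cannot be lowered. The upper bounds rest on a new model dependent guarantee for optimism that is linear in the diameter.

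## 1 Introduction

This paper studies reinforcement learning along a single trajectory, in a finite Markov decision process drawn from a known prior. We ask how much reward the best possible learner loses over $T$ steps.

**Bayes regret in MDPs.** Putting Dirichlet priors on the transitions of an MDP is one of the oldest formulations of reinforcement learning (Martin, 1967; Strens, 2000; Duff, 2002). The optimal learner solves a dynamic program over posteriors, from which its performance is hard to read. For bandits, this performance is nevertheless understood. Lai (1987) proved that under a smooth prior $\Pi$, the smallest **Bayes regret** satisfies
$$B(T)=(A(\Pi)+o(1))\log^2T,\tag{1}$$
where $A(\Pi)$ is an integral over the bandits whose two best arms are tied.

Two difficulties appear in MDPs. Information is collected along trajectories, so its price depends on navigation. Moreover, a Dirichlet prior gives polynomial tails to the diameter, so rare models may dominate the average.

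**Contribution.** We prove (1) for communicating MDPs and show how it can fail. The deciding quantity is a minimum cut $\kappa$ of the transition graph, whose capacities are the Dirichlet parameters.

First, if $\kappa>1$, then (1) holds with an explicit constant (Theorem 4). This covers the uniform prior on all MDPs of any given size. Second, if $\kappa\le1$, then $B(T)\le T^{1-\kappa}\operatorname{polylog}T$, with a matching exponent when waiting is allowed (Theorem 9). For $\kappa<1/2$, no learner then achieves $\tilde O(\sqrt T)$. Third, we work out several classical settings. One of them has a uniform prior and a Bayes regret above any prescribed power of $\log T$.

**Previous work on Bayes regret.** Lai's theorem has been revisited by Kaufmann (2018), and Atsidakou et al. (2023) give finite time polylogarithmic bounds for bandits. For MDPs, the standard guarantees are of order $\sqrt T$. They are due to Osband et al. (2013) in the episodic setting and to Ouyang et al. (2017) in the average reward setting. The latter assume that the bias span is bounded on the support of the prior, which Dirichlet priors generally violate. Fudenberg and He (2026) study the regret of patient Bayesian agents at the true environment. To our knowledge, neither the constant in (1) nor its breakdown was known for average reward MDPs.

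**Related work on model dependent regret.** For a fixed model, the optimal coefficient of $\log T$ was found by Graves and Lai (1997) and Burnetas and Katehakis (1997) under ergodicity. Tranos and Proutiere (2021) treat deterministic transitions. Boone and Maillard (2025) give the lower bound for communicating models, and Boone (2025) matches it. These limits cannot simply be averaged, since the coefficient is not integrable near ties. The finite time bound of Jaksch et al. (2010), of order $D^2\log T/\Delta$, involves the square of the diameter $D$. It also involves a gain gap $\Delta$ that becomes small when some state is rarely visited. Proposition 6 avoids both effects. Further techniques are credited where they are used.

**Outline of the paper.** Section 2 sets up the problem. Section 3 introduces ties, traps and margins, the three notions on which the results rely. Section 4 proves the exact asymptotics for $\kappa>1$, and Section 5 deals with $\kappa\le1$. Section 6 gives examples. Three technical proofs are deferred to the appendices.

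## 2 Preliminaries: Models, circuits and priors

**General notations.** We write $\langle\nu,f\rangle=\sum_x\nu(x)f(x)$ and $\operatorname{sp}(h)=\max h-\min h$. The letter $C$ denotes positive constants that may change from line to line. They depend on the transition structure, the prior and the parameters fixed in a proof, but never on $T$ or on the model. Throughout, $T$ is large.

### 2.1 Communicating models and their circuits

Fix a set of $S$ states and a finite set $\mathcal X$ of state-action **pairs**, with at least one pair per state. A pair $x$ has a state $s(x)$ and a known nonempty set $\Sigma(x)$ of successors. The **edges** are $\mathcal E=\{(x,z):z\in\Sigma(x)\}$. We assume that the structure is **communicating**, meaning that the arcs $s(x)\to z$ form a strongly connected graph.

Playing $x$ produces a Bernoulli reward of mean $r(x)$ and, independently, a next state with law $p(\cdot|x)$ on $\Sigma(x)$. A **model** $\theta$ thus has two **rows** per pair, namely $(r(x),1-r(x))$ and $p(\cdot|x)$. The entries of these rows are its **coordinates** $\theta_i$. Let $\Theta$ be the set of models with positive coordinates, and $\Theta_\eta$ the compact set where all coordinates are at least $\eta$.

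The **diameter** $D$ is the largest, over two states, of the minimal expected time to go from one to the other, with $D=1$ if $S=1$. Put
$$\mathcal L_\theta h(x)=\sum_zp(z|x)h(z)-h(s(x)).$$
Summing along a fastest route between two states shows that
$$\mathcal L_\theta h\le1\quad\Longrightarrow\quad\operatorname{sp}(h)\le D.\tag{2}$$
Every finite communicating MDP admits a scalar $g^*$ and a function $h$ with $g^*=\max_{x:s(x)=s}\{r(x)+\mathcal L_\theta h(x)\}$ for all $s$ (Puterman, 1994, Chapters 8 and 9).

A **circuit** is the set of pairs of a recurrent class of a deterministic stationary policy. Circuits do not depend on $\theta\in\Theta$, and no circuit contains another. We assume that there are at least two.

A circuit $c$ has a stationary law $\mu_c$ on pairs and a **gain** $g_c=\langle\mu_c,r\rangle$. Its **bias** $h_c$, defined on its states and set to zero at one of them, solves $g_c=r(x)+\mathcal L_\theta h_c(x)$ for $x\in c$. These quantities are smooth on $\Theta$. We have $g^*=\max_cg_c$, and the **gap** of $c$ is $\Delta_c=g^*-g_c$. By the Markov chain tree theorem (Anantharam and Tsoucas, 1989),
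$$\mu_c(x)=t_{c,x}(p)/Z_c(p),\qquad Z_c=\textstyle\sum_{x\in c}t_{c,x},\tag{3}$$
where the $t_{c,x}$ are polynomials of degree less than $S$ with nonnegative coefficients.

**Lemma 1 (Decomposition into circuits).** *Let $\nu(x)$ be the expected number of plays of $x$ by any learner, from a state $s$ up to a bounded stopping time. There are $\nu^\circ\ge0$ of total mass at most $D$ and weights $\lambda_c\ge0$ such that*
$$\nu+\nu^\circ=\sum_c\lambda_c\mu_c,\qquad|\langle\nu^\circ,\mathcal L_\theta h\rangle|\le\operatorname{sp}(h)\ \text{ for all }h.$$

*Proof.* After the stopping time, return to $s$ as fast as possible, and let $\nu^\circ$ count the expected plays of this return. Optional stopping gives the inequality. It also gives $\langle\nu+\nu^\circ,\mathcal L_\theta h\rangle=0$ for all $h$, so $\nu+\nu^\circ$ is an invariant measure.

If an invariant measure charges $x$, it charges a pair at every successor of $x$. Its support therefore contains a circuit $c$. Subtract the largest multiple of $\mu_c$ that keeps the measure nonnegative, and conclude by induction on the support. ∎

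### 2.2 Priors and Bayes regret

Under the reference prior $\Pi_0$, all rows are independent and Dirichlet distributed, with arbitrary positive parameters. The parameter $\alpha_e$ of an edge $e$ is its **pseudo-count**. We consider priors $\Pi=w\,\Pi_0$, where $w$ is continuous on $\Theta$ and lies between two positive constants.

Fix any initial state $s_1$, and let $V_T(\theta)$ be the best expected $T$-step reward when $\theta$ is known. A learner may use $T$, $\Pi$ and its past observations. With $R_t$ its rewards, its **regret** and the optimal **Bayes regret** are
$$\operatorname{Reg}(\theta)=V_T(\theta)-\mathbf E_\theta\sum_{t=1}^TR_t\in[0,T],\qquad B(T)=\inf_{\text{learners}}\int\operatorname{Reg}\,d\Pi.$$
The optimality equation and (2) give $|V_T-Tg^*|\le D$. So the regret is within $D$ of the **pseudo-regret** $\mathbf E_\theta\sum_t(g^*-R_t)$.

## 3 Main ideas behind the two regimes

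### 3.1 Ties: Where the squared logarithm comes from

Suppose that $c$ is optimal, that $b$ has a small gap $u$, and that all other circuits are clearly worse. The pairs of $c$ are sampled for free, so only $b\setminus c$ remains in doubt. By Lemma 1, the only cheap way to sample these pairs is in the proportions $\mu_b$. The variance that matters is then
$$\sigma_{c,b}^2=\sum_{x\in b\setminus c}\mu_b(x)\,v_b(x),\qquad v_b(x)=r(x)(1-r(x))+\operatorname{Var}_{p(\cdot|x)}(h_b).$$
We will see that telling $b$ from $c$ costs $\sigma^2_{c,b}\,\varphi_T(u)$, where
$$\varphi_T(u)=2\log(Tu^2)/u.$$

To average this cost, let $\pi$ be the density of $\Pi$ with respect to Lebesgue measure $dr\,dp$. For fixed $p$, the set $\{g_c-g_b=u\}$ is a hyperplane in $r$. With $\mathcal H$ its surface measure, put
$$I_{c,b}(f,u)=\int dp\int_{\{r:\,g_c-g_b=u\}}\frac{f\,\pi}{\|\mu_c-\mu_b\|_2}\,d\mathcal H(r).$$
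Let $O_{c,b}$ be the open set of models where $g_c>g_a$ for all circuits $a\notin\{c,b\}$.

**Definition 2.** The **tie constant** is the sum over ordered pairs of distinct circuits
$$A(\Pi)=\frac12\sum_{c\ne b}I_{c,b}\big(\sigma_{c,b}^2\mathbf 1_{O_{c,b}},\,0\big).$$

This constant is positive. Indeed, the $\mu_c$ are the vertices of a polytope, because their supports are not nested. The reward vectors maximized exactly on a given edge of this polytope form a relatively open cone in a tie hyperplane. That cone is stable under adding constants, so it meets $(0,1)^{\mathcal X}$.

From now on, let $\delta=\log^{-1/8}T$. By Fubini's theorem, $I_{c,b}(f,\cdot)$ is the density of $u=g_c-g_b$ under $f\,\Pi$. It is continuous when $f$ is continuous with compact support in $\Theta$. Since $\frac12\log^2(Tu^2)$ is a primitive of $\varphi_T$, such an $f$ satisfies, for $0\le\gamma<1/2$,
$$\int f\,\varphi_T(u)\,\mathbf 1\{T^{\gamma-1/2}\le u\le\delta\}\,d\Pi=\Big(\frac{1-4\gamma^2}2\,I_{c,b}(f,0)+o(1)\Big)\log^2T.\tag{4}$$

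### 3.2 Traps: How a prior makes navigation expensive

The computation above ignores the boundary of $\Theta$. Call **trap** a nonempty proper set $U$ of states such that every pair with its state in $U$ has at least one successor in $U$. Let $\alpha(\partial U)$ be the total pseudo-count of the edges that leave $U$. The **cut** of the prior is
$$\kappa=\min\{\alpha(\partial U):U\text{ is a trap}\},$$
with $\kappa=\infty$ if there is no trap.

All exits of a trap $U$ have probability below $1/t$ on a set of prior mass of order $t^{-\alpha(\partial U)}$, and on this set $D\ge t/S$. Hence $\int D\,d\Pi=\infty$ if $\kappa\le1$. For the converse, let
$$W=\max_{s,z}\ \min_{\text{paths from }s\text{ to }z}\ \prod_{e\in\text{path}}\frac1{p_e}\ \ge1.$$
Repeatedly attempting the most likely path shows that $D\le SW$.

**Lemma 3.** *If $\kappa>1$, then $\int W\,d\Pi<\infty$. If $\kappa\le1$, then $\int\min\{W,T\}\,d\Pi\le CT^{1-\kappa}\log^{|\mathcal E|}T$.*

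The proof is in Appendix A. In particular, $\kappa>1$ says exactly that the diameter has a finite prior mean.

### 3.3 Margins: Measuring errors in relative terms

To work with a first moment of $D$ only, we need a regret bound that is linear in $D$. We also need a distance to ties that is not systematically small near the boundary of $\Theta$. Both come from measuring errors multiplicatively, as in the entrywise perturbation theory of Markov chains (O'Cinneide, 1993). Let
$$N(\theta,u)=\{\theta'\in\Theta:|\theta'_i-\theta_i|\le u\theta_i\text{ for all }i\}.$$
The **relative margin** $\xi(\theta)$ is the largest $u\in(0,1/2]$ such that
$$\Delta_c(\theta')\ge\tfrac12\Delta_c(\theta)\quad\text{for all circuits }c\text{ and all }\theta'\in N(\theta,u).$$

## 4 The exact asymptotics of the Bayes regret

This section proves our main result.

**Theorem 4 (Bayes regret).** *If $\kappa>1$, then $0<A(\Pi)<\infty$ and, from every initial state,*
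$$B(T)=(A(\Pi)+o(1))\log^2T.$$

Since $D$ is integrable, an equivalent statement is that the Bayes-optimal learner earns $T\int g^*d\Pi-(A(\Pi)+o(1))\log^2T$ in expectation.

**Outline of the section.** Section 4.1 proves the lower bound. Section 4.2 shows that optimism has the right order on all of $\Theta$. Section 4.3 gives a procedure with the right constant away from the boundary and from triple ties. Section 4.4 combines the two.

### 4.1 Lower bound: Pairing models across a tie

**Proposition 5.** *Whatever $\kappa$, we have $\liminf B(T)/\log^2T\ge A(\Pi)$.*

Pairing nearby models is the method of Lai (1987). From Boone and Maillard (2025) we take alternatives that agree with the true model on its optimal pairs, and the invariance constraint on the remaining visits. Step 3 uses a simple case of their inevitability lemma.

*Proof.* Fix $\gamma\in(0,1/10)$. For each ordered pair $(c,b)$, fix a continuous $\chi_{c,b}:\Theta\to[0,1]$ with compact support in $O_{c,b}$. Write $u=g_c-g_b$ and $\sigma^2=\sigma_{c,b}^2$, and let
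$$Q_{c,b}=\operatorname{supp}\chi_{c,b}\cap\{T^{\gamma-1/2}\le u\le\delta\}.$$
On $Q_{c,b}$ the circuit $c$ is optimal, $\Delta_b=u$, and all other gaps are at least $1/C$. In particular, these sets are disjoint. The estimates below are uniform over $\theta\in Q_{c,b}$ and over learners, and all diameters involved are bounded.

*Step 1: The alternative.* Define a direction $d(\theta)$ that vanishes outside $b\setminus c$. For $x\in b\setminus c$, its components along $r(x)$ and $p(z|x)$ are
$$\frac{r(x)(1-r(x))}{\sigma^2}\qquad\text{and}\qquad\frac{p(z|x)\big(h_b(z)-\sum_{z'}p(z'|x)h_b(z')\big)}{\sigma^2}.$$
Differentiating the equation of $h_b$ and averaging under $\mu_b$ gives
$$\mathrm dg_b=\sum_{x\in b}\mu_b(x)\Big(\mathrm dr(x)+\sum_zh_b(z)\,\mathrm dp(z|x)\Big).\tag{5}$$
So along $d$, the gain $g_b$ has derivative $1$ and $g_c$ is constant.

Let $\theta^\dagger=\theta+(1+\gamma)u\,d(\theta)$. In this model $g_b-g_c=\gamma u+O(u^2)$. Hence $b$ is optimal and all other gaps are at least $\gamma u/2$.

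Let $\mathrm{KL}(x)$ be the divergence from $\theta$ to $\theta^\dagger$ of one outcome of $x$. It is zero outside $b\setminus c$. On $b\setminus c$, a second order expansion gives $\mathrm{KL}(x)=(1+o(1))(1+\gamma)^2u^2v_b(x)/(2\sigma^4)$.

*Step 2: The price of information.* We have $\langle\mu_c,\mathrm{KL}\rangle=0$ and $\langle\mu_b,\mathrm{KL}\rangle\le(1+3\gamma)u^2/(2\sigma^2)$. Any other circuit $a$ has $\langle\mu_a,\mathrm{KL}\rangle=O(u^2)$ and a gap of at least $1/C$. So every circuit $a$ satisfies
$$\langle\mu_a,\mathrm{KL}\rangle\le\frac{(1+3\gamma)u}{2\sigma^2}\,\Delta_a.$$
Put $R=\operatorname{Reg}(\theta)$ and $R^\dagger=\operatorname{Reg}(\theta^\dagger)$. Apply Lemma 1 to the whole run under $\theta$. Then $\sum_a\lambda_a\Delta_a=\langle\nu+\nu^\circ,g^*-r\rangle\le R+2D$. By the chain rule, the divergence between the laws of the run is
$$\mathrm{KL}(\mathbf P_\theta\|\mathbf P_{\theta^\dagger})=\langle\nu,\mathrm{KL}\rangle\le\frac{(1+3\gamma)u}{2\sigma^2}(R+2D).\tag{6}$$

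*Step 3: A discriminating event.* Under $\theta$, the expected number of plays outside $c$ is at most $\sum_{a\ne c}\lambda_a\le C(R+1)/u$. In the same way, under $\theta^\dagger$, the expected number of plays outside $b$ is at most $C(R^\dagger+1)/u$.

A learner that plays in $b\cap c$ follows $c$. With probability at least $1/C$, following $c$ leads in fewer than $S$ steps to a state where no pair of $b\cap c$ is available. Apply a Chernoff bound over blocks of $S$ steps. For some $\varepsilon>0$, at least $2\varepsilon T$ plays fall outside $b\cap c$, except with probability $e^{-\varepsilon T}$.

Let $E$ be the event that at least $\varepsilon T$ plays fall outside $c$. Apart from the exception above, its complement forces $\varepsilon T$ plays outside $b$. Markov's inequality and the Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2) yield
$$\tfrac12e^{-\mathrm{KL}(\mathbf P_\theta\|\mathbf P_{\theta^\dagger})}\le\mathbf P_\theta(E)+\mathbf P_{\theta^\dagger}(E^{\mathsf c})\le\frac{C(R+R^\dagger+1)}{uT}.$$
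Let $y=(1-4\gamma)\sigma^2\varphi_T(u)$, and suppose that $R\le y$. Then (6) is at most $(1-\gamma)\log(Tu^2)+C$, so
$$R+R^\dagger+1\ge\frac{(Tu^2)^\gamma}{Cu}\ge\frac{T^{2\gamma^2}}{Cu}.$$
Since $y\le C\log T/u$, this forces $R^\dagger\ge T^{\gamma^2}y$. In all cases,
$$y\le R+T^{-\gamma^2}R^\dagger.\tag{7}$$

*Step 4: Integration.* On $\{u=0\}$, the map $\theta\mapsto\theta^\dagger$ has Jacobian determinant $1+(1+\gamma)\langle\nabla u,d\rangle=-\gamma$. Cover the compact set $\operatorname{supp}\chi_{c,b}\cap\{u=0\}$ by finitely many open sets on which this map is injective, with determinant at most $-\gamma/2$. For large $T$, these sets cover $Q_{c,b}$.

The density $\pi$ is bounded above and below on compact sets, and regret is nonnegative. A change of variables thus gives $\int_{Q_{c,b}}R^\dagger\,d\Pi\le C\int\operatorname{Reg}\,d\Pi$. Multiply (7) by $\chi_{c,b}$, integrate over $Q_{c,b}$, sum, and use (4):
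$$\liminf\frac{B(T)}{\log^2T}\ge\frac{(1-4\gamma)(1-4\gamma^2)}2\sum_{c\ne b}I_{c,b}(\chi_{c,b}\sigma^2_{c,b},0).$$
Let $\gamma\to0$ and $\chi_{c,b}\uparrow\mathbf 1_{O_{c,b}}$. ∎

### 4.2 Optimism: A regret bound that is linear in the diameter

We use UCRL2 (Jaksch et al., 2010) with entrywise confidence intervals, as in Fruit et al. (2020). At the start of an episode, let $n(x)$ be the number of past plays of $x$, and $\hat\theta$ the empirical model. A row $\tilde\theta$ of $x$, possibly with zero entries, is **plausible** if $n(x)=0$ or if all its coordinates satisfy
$$\Big|\sqrt{\tilde\theta_i}-\sqrt{\hat\theta_i}\Big|\le\sqrt{3\log T/n(x)}.\tag{8}$$
Chernoff's bound and the inequality $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$ show that the true rows are plausible at all times up to $T$, except with probability $C/T^2$.

The plausible rows of a pair form a polytope. Taking its vertices as actions defines a finite communicating MDP. So there are $\tilde g\le1$ and $\tilde h$ such that, for every state $s$,
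$$\tilde g=\max_{x:s(x)=s}\ \max_{\tilde\theta\text{ plausible}}\{\tilde r(x)+\mathcal L_{\tilde\theta}\tilde h(x)\}.$$
The **optimistic learner** plays a maximizing pair in each state. The episode ends once some pair $x$ has been played $n^+(x)=\max\{1,n(x)\}$ times in it. There are at most $C\log T$ episodes.

**Proposition 6.** *For all $\theta\in\Theta$, from any state and over at most $T$ steps, the regret and the pseudo-regret of the optimistic learner are at most*
$$C\,D\log T\,\Big(\log T+\frac1{\xi(\theta)}\Big).$$

The proof shows that small estimation errors can be ignored, in the spirit of the clipping argument of Simchowitz and Jamieson (2019). Here they are absorbed, entry by entry, into a nearby model with comparable gaps.

*Proof.* Write $\xi=\xi(\theta)$. Episodes in which $\theta$ is not plausible contribute at most $C/T$. Condition on the start of any other episode. There $\mathcal L_\theta\tilde h\le1$, so $\operatorname{sp}(\tilde h)\le D$ by (2).

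*Step 1: A nearby model.* For each pair $x$, maximize $r'(x)+\mathcal L_{\theta'}\tilde h(x)$ over the plausible rows that satisfy $|\theta_i'-\theta_i|\le\xi\theta_i$. This defines a model $\theta'\in N(\theta,\xi)$. Put
$$f=\tilde g-r'-\mathcal L_{\theta'}\tilde h,\qquad f_0=\tilde g-r-\mathcal L_\theta\tilde h.$$
The model $\theta'$ is plausible, and the true rows compete in the maximization. Hence $0\le f\le f_0$.

Every circuit satisfies $\tilde g-g_c(\theta')=\langle\mu_c(\theta'),f\rangle\ge0$, so $\tilde g\ge g^*(\theta')$. By (3), $\mu_c(\theta')\le3^S\mu_c(\theta)$. The definition of $\xi$ therefore gives
$$\Delta_c(\theta)\le2\Delta_c(\theta')\le2\langle\mu_c(\theta'),f\rangle\le C\langle\mu_c(\theta),f\rangle.$$
Apply Lemma 1 to the episode. Since $\langle\nu^\circ,f\rangle\le\langle\nu^\circ,f_0\rangle\le2D$, its pseudo-regret is
$$\langle\nu,g^*-r\rangle\le D+\sum_c\lambda_c\Delta_c\le D+C\langle\nu+\nu^\circ,f\rangle\le CD+C\langle\nu,f\rangle.\tag{9}$$

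*Step 2: Only large relative errors count.* Let $x$ be played in the episode, and let $\tilde\theta$ be its maximizing rows. Call a coordinate of $x$ **unresolved** if $|\tilde\theta_i-\theta_i|>\xi\theta_i$.

In each row of $\tilde\theta-\theta$, set the unresolved entries to zero. Then shrink either the positive or the negative entries towards zero, until the row sums to zero again. After adding $\theta$ back, each coordinate lies between $\theta_i$ and $\tilde\theta_i$, and within $\xi\theta_i$ of $\theta_i$. So these rows compete in the definition of $\theta'$. Their $\ell_1$ distance to $\tilde\theta$ is at most twice the total unresolved error, whence
$$f(x)\le2D\sum_{i\text{ unresolved}}|\tilde\theta_i-\theta_i|.$$

*Step 3: Summation.* Let $\rho(n)=\sqrt{3\log T/n}$, and write $\rho$ for its value at $n^+(x)$. By (8), $|\tilde\theta_i-\theta_i|\le4\rho\sqrt{\theta_i}+4\rho^2$. Distinguishing whether $\rho\ge\sqrt{\theta_i}$, an unresolved error is at most $\beta_i(n^+(x))$, where
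$$\beta_i(n)=8\rho(n)^2+8\rho(n)\sqrt{\theta_i}\ \mathbf 1\{8\rho(n)>\xi\sqrt{\theta_i}\}.$$
This function is nonincreasing, and its indicator vanishes once $n\ge192\log T/(\xi^2\theta_i)$. At the $j$-th play of $x$ we have $n^+(x)\ge j/2$. Over the whole run, coordinate $i$ thus contributes at most
$$\sum_{j\le T}\beta_i(j/2)\le C\log^2T+C\sqrt{\theta_i\log T}\,\sqrt{\frac{\log T}{\xi^2\theta_i}}=C\log^2T+\frac{C\log T}{\xi}.$$
Note that $\theta_i$ has cancelled. Summing (9) over the episodes concludes the proof. ∎

Small margins are rare, even when models are weighted by their diameter.

**Lemma 7.** *Let $\psi,\bar\psi\ge0$ be measurable functions on $\Theta$, with $\psi(\theta)\le\bar\psi(\theta_0)$ whenever $\theta\in N(\theta_0,1/4)$. Then, for all $u>0$,*
$$\int\psi\,\mathbf 1\{\xi<u\}\,d\Pi\le Cu\int\bar\psi\,d\Pi,$$
*where $C$ does not depend on $\psi$ or $\bar\psi$.*

The proof is in Appendix A. Since regret and pseudo-regret never exceed $T$, Proposition 6 bounds both by
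$$G(\theta)=C\min\{W,T\}\log T\,\big(\log T+\min\{1/\xi,T\}\big).$$
Taking $u=1/t$ in Lemma 7 and integrating over $t\in[1,T]$ gives $\int\psi\min\{1/\xi,T\}\,d\Pi\le C\log T\int\bar\psi\,d\Pi$. Moreover, $W$ varies by a bounded factor on $N(\theta_0,1/4)$. Therefore
$$\int G\,d\Pi\le C\log^2T\int\min\{W,T\}\,d\Pi,\qquad\int_{\Theta\setminus\Theta_{3\eta}}G\,d\Pi\le C\log^2T\int_{\Theta\setminus\Theta_{4\eta}}W\,d\Pi,\tag{10}$$
with $C$ independent of $\eta$.

### 4.3 Duels: Separating two circuits at the optimal price

A **duel** takes two circuits and a pilot estimate $\hat\theta$. It guesses the better circuit at low confidence and then verifies the guess, sampling the presumed winner much more than its opponent. Related designs for bandits are due to Karnin (2016) and Jin et al. (2021).

To **sample** a circuit with quotas $(n_x)$, play uniformly at random until one of its states is reached. Then follow the circuit until each $x$ has been played $n_x$ times, and keep the first $n_x$ outcomes of each $x$.

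Fix $\gamma\in(0,1/10)$ and set
$$K=\lceil\log\log T\rceil,\qquad\delta_j=(1-\gamma)^j\delta,\qquad\ell_j=\max\{0,\log(T\delta_j^2)\}+\sqrt{\log T}.$$
Round $j=0,1,\dots$ has two parts, each of which uses only its own samples.

1. **Screening.** Sample both circuits, with all quotas equal to $\lceil K^3/\delta_j^2\rceil$. If their empirical gains differ by less than $\delta_j$, end the round. Otherwise, call the better one the leader $a$ and the other the challenger $a'$.
2. **Verification.** Sample $a$ with all quotas equal to $\lceil K\ell_j/\delta_j^2\rceil$. Sample $a'$ with quotas $\lceil N_j\,\mu_{a'}(x;\hat\theta)\rceil$ for $x\in a'\setminus a$, where $N_j=2(1+10\gamma)\,\sigma^2_{a,a'}(\hat\theta)\,\ell_j/\delta_j^2$. If $g_a-g_{a'}\ge(1-2\gamma)\delta_j$ in the resulting empirical model of $a\cup a'$, **commit**: reach $a$ and follow it forever.

An empirical row with a zero entry also ends the round, without commitment.

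**Proposition 8.** *Fix $\eta$ and $\gamma$. Let $\theta\in\Theta_\eta$ and $\|\hat\theta-\theta\|_\infty\le4\delta$. Consider a duel between an optimal circuit $c$ and a circuit $b$ of gap $\Delta$. Over at most $T$ steps, its pseudo-regret is at most $C\log^{5/4}T$ plus*
$$\begin{cases}\sqrt T&\text{if }\Delta<T^{-1/2},\\(1+20\gamma)\,\sigma^2_{c,b}\,\varphi_T(\Delta)+o(\log T)/\Delta&\text{if }T^{-1/2}\le\Delta\le\delta,\\0&\text{if }\Delta>\delta,\end{cases}$$
*uniformly in $\theta$, $\hat\theta$ and the starting state.*

The proof is in Appendix B.

### 4.4 Proof of Theorem 4

Proposition 5, (10) and Lemma 3 show that $A(\Pi)<\infty$. It remains to prove the upper bound.

Let $0=\Delta_{(1)}\le\Delta_{(2)}\le\Delta_{(3)}$ be the three smallest gaps, with $\Delta_{(3)}=\infty$ if there are only two circuits. Fix $\eta,\zeta>0$ and $\gamma\in(0,1/10)$. For $k=1,2,3$, let
$$\Gamma_k=\{\theta\in\Theta_{k\eta}:\Delta_{(3)}\ge k\zeta\}.$$
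The learner first plays uniformly at random for $\lceil\log^{3/2}T\rceil$ steps and forms the empirical model $\hat\theta$. If every pair was played at least $\log^{5/4}T$ times and $\hat\theta\in\Gamma_2$, it runs a duel between the two best circuits of $\hat\theta$. Otherwise, it starts the optimistic learner afresh.

When the counts are this large and the true rows satisfy (8), we have $\|\hat\theta-\theta\|_\infty\le4\delta$. On $\Theta_\eta$, each pair is played in any block of $S$ steps with probability at least $1/C$. The counts are then large enough except with probability $Ce^{-\log^{3/2}T/C}$. Finally, gains are Lipschitz on $\Theta_\eta$. So, outside an event of probability $C/T^2$:

- a duel is run only if $\theta\in\Gamma_1$, and it then includes an optimal circuit;
- the optimistic learner is run only if $\theta\notin\Gamma_3$.

The pilot phase, the exceptional event and the term $D$ that separates regret from pseudo-regret contribute $o(\log^2T)$ to the Bayes regret.

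*Duels.* If $\theta\in\Gamma_1$, $c$ is optimal and $\Delta_b\le\delta$, then $\theta$ belongs to the compact set
$$\{\theta\in\Theta_\eta:g_c-g_a\ge\zeta\text{ for all }a\notin\{c,b\}\}\subset O_{c,b}.$$
Bound its indicator by a continuous $\chi\le1$ with compact support in $O_{c,b}$. Under $\chi\,\Pi$, the difference $g_c-g_b$ has a bounded density. So in Proposition 8, the term $\sqrt T$ integrates to $O(1)$ and the term $o(\log T)/\Delta$ to $o(\log^2T)$. By (4), duels contribute at most $(1+20\gamma)A(\Pi)\log^2T+o(\log^2T)$.

*Optimism.* The region $\Theta\setminus\Theta_{3\eta}$ is handled by (10). There remains $J=\{\theta\in\Theta_{3\eta}:\Delta_{(3)}<3\zeta\}$. On this set $W\le C_\eta$, and the Lipschitz property gives $\xi\ge\Delta_{(2)}/C_\eta$, where $C_\eta$ does not depend on $\zeta$.

Three distinct laws $\mu_a,\mu_b,\mu_c$ are never collinear, since the support of the middle one would contain the other two. So $g_c-g_b$ and $g_c-g_a$ are linearly independent forms in $r$, uniformly over the compact set $\Theta_{3\eta}$. It follows that $\Pi(J\cap\{\Delta_{(2)}\le u\})\le C_\eta\zeta u$ for all $u>0$. Hence $\int_JG\,d\Pi\le C_\eta\zeta\log^2T$.

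Altogether,
$$\limsup\frac{B(T)}{\log^2T}\le(1+20\gamma)A(\Pi)+C\int_{\Theta\setminus\Theta_{4\eta}}W\,d\Pi+C_\eta\zeta,$$
where $C$ is the constant of (10). Let $\zeta\to0$, then $\eta\to0$ using Lemma 3, then $\gamma\to0$. ∎

## 5 Polynomial Bayes regret under light cuts

A **waiting action** is a pair $x$ with $\Sigma(x)=\{s(x)\}$.

**Theorem 9 (Light cuts).** *If $\kappa\le1$, then $B(T)\le CT^{1-\kappa}\log^{|\mathcal E|+2}T$. If moreover every state has a waiting action, then $B(T)\ge T^{1-\kappa}/C$ from every initial state.*

With waiting actions, the Bayes regret is therefore polylogarithmic if and only if $\kappa\ge1$. The lower bound reflects a dilemma. The rewards of a trap can only be learned from inside, and by then it is too late to leave.

**Lemma 10.** *Let $U$ be a set of states with $s_1\notin U$, and let $y$ be a pair at $s_1$. Let $\mathcal K$ be a set of kernels such that, starting from $s_1$:*

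1. *playing $y$ keeps the state at $s_1$ for $T$ steps with probability at least $0.99$;*
2. *some policy enters $U$ within $T/100$ steps with probability at least $0.99$;*
3. *under any learner, the probability of entering $U$ and leaving it again within $T$ steps is at most $0.01$.*

*Then $B(T)\ge T\,\Pi_0(p\in\mathcal K)/C$.*

*Proof.* Fix $p\in\mathcal K$. Fix rewards outside $U$ that are all at most $1/2$, with $r(y)\ge0.49$. The probability $q$ that the learner is in $U$ at some time $t\le T/2$ does not depend on the rewards inside $U$.

If those rewards are all at most $0.01$, then $V_T\ge0.48\,T$, while the learner earns at most $T/2-0.49(q-0.01)T/2$. Its regret is at least $(q/4-0.03)T$.

If they are all at least $0.99$, then $V_T\ge0.96\,T$, while the learner earns at most $T-(1-q)\lfloor T/2\rfloor/2$. Its regret is at least $((1-q)/4-0.04)T-1$.

One of these two bounds exceeds $T/12$. Under $\Pi_0$, rows are independent and each of the reward conditions has a fixed positive probability. Since $w$ is bounded below, the claim follows. ∎

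**Corollary 11.** *Let $U$ be a trap with $s_1\notin U$. Let $y$ be a pair at $s_1$ with $s_1\in\Sigma(y)$, such that $U$ is reachable from $s_1$ without playing $y$. With $\lambda=\sum_{z\in\Sigma(y)\setminus\{s_1\}}\alpha_{(y,z)}$,*
$$B(T)\ge T^{1-\alpha(\partial U)-\lambda}/C.$$

*Proof.* Let $\mathcal K$ be the set of kernels for which the edges leaving $U$, and the edges of $y$ leaving $s_1$, have probability at most $1/(100ST)$, while all other edges have probability at least $1/(2S)$. Every row has an edge of the second kind, so $\Pi_0(p\in\mathcal K)\ge T^{-\alpha(\partial U)-\lambda}/C$.

Conditions 1 and 3 of Lemma 10 follow from a union bound. Condition 2 holds because every state outside $U$ has a path to $U$ along edges of the second kind. ∎

*Proof of Theorem 9.* The upper bound follows from (10) and Lemma 3. For the lower bound, let $U$ be a trap with $\alpha(\partial U)=\kappa$, and let $y$ be the waiting action at $s_1$. If $s_1\notin U$, apply Corollary 11 with $\lambda=0$.

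Suppose that $s_1\in U$. Take kernels whose edges leaving $U$ have probability in $[M/T,2M/T]$, and whose other edges have probability at least $1/(2S)$. They have prior mass at least $T^{-\kappa}/C$. For a large constant $M$, some policy leaves $U$ within $T/100$ steps with probability at least $0.99$.

Take $r(y)\in[2/5,1/2]$, and all other rewards in $U$ at most $1/5$. The probability $q$ that the learner leaves $U$ within $T$ steps does not depend on the rewards outside $U$.

If $q\le1/2$, consider outside rewards of at least $9/10$. Leaving and then waiting shows that $V_T\ge7T/8$, while the learner earns at most $3T/4$.

If $q>1/2$, consider outside rewards of at most $1/5$, so that $V_T=Tr(y)$. A single play leaves $U$ with probability at most $2MS/T$, and $y$ never does. So the learner makes at least $T/(4MS)$ plays other than $y$ in expectation, and each costs at least $1/5$.

In both cases the regret is at least $T/C$ on a set of rewards of fixed positive probability. We conclude as in Lemma 10. ∎

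## 6 The Bayes regret in classical settings

### 6.1 Example: Bandits and deterministic transitions

With deterministic transitions there is no trap, and circuits are cycles. Let the mean rewards be independent and uniform on $[0,1]$, and let $c^*$ be the optimal cycle.

**Corollary 12.** *In this setting, $B(T)\sim\mathbf E_\Pi\big[\,|c^*|\,(g^*-\tfrac12)\big]\log^2T$.*

*Proof.* For $x\in b\setminus c$, the ratio $\mu_b(x)/\|\mu_c-\mu_b\|_2$ is the $x$-component of the unit normal to the tie hyperplane, oriented towards the side where $b$ wins. So the terms of $2A(\Pi)$ that involve $x$ add up to the flux of the field $r(x)(1-r(x))\,e_x$ into the region $\{x\in c^*\}$.

This field has no flux through the boundary of the cube. By the divergence theorem, the flux equals $\mathbf E_\Pi[(2r(x)-1)\mathbf 1\{x\in c^*\}]$. Sum over $x$ and apply Theorem 4. ∎

**Discussion.** For a bandit with $k$ arms, $|c^*|=1$ and $\mathbf E_\Pi g^*=k/(k+1)$. The constant is $(k-1)/(2(k+1))$, which is the value given by Lai's formula.

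### 6.2 Example: Dirichlet priors with full support

Take $S\ge2$ states and $k\ge2$ actions per state. Allow every transition, with the same pseudo-count $\alpha$. Every nonempty proper set $U$ is a trap, with $\alpha(\partial U)=\alpha k|U|(S-|U|)$. Hence $\kappa=\alpha k(S-1)$. Corollary 11 applies with $U$ a single state and $\lambda=\alpha(S-1)$.

**Corollary 13.** *If $\alpha>\frac1{k(S-1)}$, then $B(T)\sim A(\Pi)\log^2T$. If $\alpha<\frac1{(k+1)(S-1)}$, then $B(T)$ grows at least as a positive power of $T$.*

**Discussion.** The first case always includes the uniform prior $\alpha=1$. It includes $\alpha=1/2$ and $\alpha=1/S$ unless $S=k=2$. In both cases the model is almost surely ergodic, so ergodicity alone does not imply (1).

### 6.3 Example: A ladder at the critical cut

Take states $0,1,\dots,m$, each with a waiting action, and start at $0$. A second action moves from $0$ to $1$ surely. At a state $i\ge1$, the second action climbs to $i+1$ with probability $p_i$ and otherwise falls back to $1$. The state $m+1$ is identified with $0$. Under the uniform prior, $\kappa=1$.

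Lemma 10 applies to $U=\{1,\dots,m\}$ and $\mathcal K=\{p_1\cdots p_m\le1/(100T)\}$. Since $-\log(p_1\cdots p_m)$ has a Gamma law of shape $m$, this set has mass at least $\log^{m-1}T/(CT)$. Therefore
$$B(T)\ge\log^{m-1}T/C.$$

**Discussion.** For $m\ge4$, Lai's law fails although the prior density is constant. The strict inequality in Theorem 4 is thus needed, and the power of the logarithm in Theorem 9 must depend on the structure.

## 7 Conclusion and open questions

When the diameter has a finite prior mean, the Bayes regret of a communicating MDP is governed by ties between two circuits, and equals $(A(\Pi)+o(1))\log^2T$. Otherwise traps can take over, and with waiting actions the exponent of $T$ is one minus a minimum cut.

**The remaining cases.** Without waiting actions, we prove that $\kappa>1$ is sufficient for (1) but not that it is necessary. The exact exponent for $\kappa<1$ is then open, as the narrow interval left by Corollary 13 illustrates. We also do not determine the exact power of the logarithm when $\kappa\le1$.

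**Finite horizons and computation.** Our results are asymptotic in $T$, and the constants $C$ may be exponential in the size of the structure. The learners know the horizon, and we do not optimize their running time. It would be interesting to know whether a single anytime rule, such as posterior sampling, attains $A(\Pi)$ for all $\kappa>1$.

## References

- Anantharam, V. and Tsoucas, P. (1989). A proof of the Markov chain tree theorem. *Statistics & Probability Letters* 8.
- Atsidakou, A., Kveton, B., Katariya, S., Caramanis, C. and Sanghavi, S. (2023). Finite-time logarithmic Bayes regret upper bounds. *NeurIPS*.
- Boone, V. (2025). Asymptotically optimal regret in communicating Markov decision processes. arXiv:2505.18064.
- Boone, V. and Maillard, O.-A. (2025). The regret lower bound for communicating Markov decision processes. arXiv:2501.13013.
- Burnetas, A. and Katehakis, M. (1997). Optimal adaptive policies for Markov decision processes. *Mathematics of Operations Research* 22.
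- Duff, M. (2002). *Optimal Learning: Computational Procedures for Bayes-Adaptive Markov Decision Processes*. PhD thesis, University of Massachusetts Amherst.
- Fruit, R., Pirotta, M. and Lazaric, A. (2020). Improved analysis of UCRL2 with empirical Bernstein inequality. arXiv:2007.05456.
- Fudenberg, D. and He, K. (2026). Patient learning in endogenous environments. arXiv:2611.37896.
- Graves, T. and Lai, T. L. (1997). Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM Journal on Control and Optimization* 35.
- Jaksch, T., Ortner, R. and Auer, P. (2010). Near-optimal regret bounds for reinforcement learning. *JMLR* 11.
- Jin, T., Xu, P., Xiao, X. and Gu, Q. (2021). Double explore-then-commit: Asymptotic optimality and beyond. *COLT*.
- Karnin, Z. (2016). Verification based solution for structured MAB problems. *NeurIPS*.
- Kaufmann, E. (2018). On Bayesian index policies for sequential resource allocation. *Annals of Statistics* 46.
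- Lai, T. L. (1987). Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics* 15.
- Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.
- Martin, J. J. (1967). *Bayesian Decision Problems and Markov Chains*. Wiley.
- O'Cinneide, C. (1993). Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik* 65.
- Osband, I., Russo, D. and Van Roy, B. (2013). (More) efficient reinforcement learning via posterior sampling. *NeurIPS*.
- Ouyang, Y., Gagrani, M., Nayyar, A. and Jain, R. (2017). Learning unknown Markov decision processes: A Thompson sampling approach. *NeurIPS*.
- Puterman, M. (1994). *Markov Decision Processes*. Wiley.
- Simchowitz, M. and Jamieson, K. (2019). Non-asymptotic gap-dependent regret bounds for tabular MDPs. *NeurIPS*.
- Strens, M. (2000). A Bayesian framework for reinforcement learning. *ICML*.
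- Tranos, D. and Proutiere, A. (2021). Regret analysis in deterministic reinforcement learning. *IEEE CDC*.
- Wongkew, R. (1993). Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific Journal of Mathematics* 159.

## A Estimates on the prior

### A.1 Proof of Lemma 3

Give each edge $e$ the length $\log(1/p_e)$. Let $z$ be a target that attains the maximum in $W$, and let $d(s)$ be the distance from $s$ to $z$. Then $\max d=\log W$. For $0\le t<\log W$, the set $U_t=\{s:d(s)>t\}$ is nonempty and proper.

If $U_t$ is not a trap, some pair at a state $s\in U_t$ has all its successors outside $U_t$. One of them has probability at least $1/S$, so $t<d(s)\le t+\log S$. Such values of $t$ have total measure at most $S\log S$. In particular, $W\le S^S$ if there is no trap.

Now let $\kappa<\infty$. An edge $e$ leaves $U_t$ for a set of $t$ of measure at most its length. Hence
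$$\sum_e\alpha_e\log\frac1{p_e}\ge\int_0^{\log W}\alpha(\partial U_t)\,dt\ge\kappa\,(\log W-S\log S).$$
For $0<\varepsilon<1$, this gives $W^{(1-\varepsilon)\kappa}\le C\prod_ep_e^{-(1-\varepsilon)\alpha_e}$. Integrating against $\Pi$ produces Dirichlet integrals with parameters $\varepsilon\alpha_e$, so
$$\int W^{(1-\varepsilon)\kappa}\,d\Pi\le C\varepsilon^{-|\mathcal E|}.$$
If $\kappa>1$, take $\varepsilon=1-1/\kappa$. If $\kappa\le1$, take $\varepsilon=1/\log T$ and use $\min\{W,T\}\le T^{1-q}W^q$ with $q=(1-\varepsilon)\kappa$. ∎

### A.2 Proof of Lemma 7

Step 1 is an elementary relative of the volume bounds for tubes around algebraic sets (Wongkew, 1993). Its constant does not depend on the coefficients of the polynomial, which lets us rescale near the boundary of $\Theta$.

*Step 1: Polynomials.* Let $F$ be a polynomial of degree at most $k$ on $\mathbb R^m$. We claim that
$$\operatorname{vol}\Big\{y\in[-1,1]^m:\sup_{\|v\|_\infty\le1}|F(y+uv)-F(y)|>\tfrac14|F(y)|\Big\}\le C_{m,k}\,u.\tag{11}$$
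By equivalence of norms, there are a finite grid $\mathcal V\subset[-1,1]^m$ and a constant $C_0$ such that $\sup_{[-1,1]^m}|P|\le C_0\max_{\mathcal V}|P|$ for all polynomials $P$ of degree at most $k$. So each $y$ in (11) satisfies $|F(y+uv)-F(y)|>|F(y)|/(4C_0)$ for some nonzero $v\in\mathcal V$.

On a line $y_0+tv$, the restriction $f(t)$ of $F$ is a univariate polynomial. If it is constant, this inequality never holds. Otherwise it has at most $k$ complex roots. If $t$ is at distance at least $C_1u$ from all of them, factoring $f$ gives
$$|f(t+u)/f(t)-1|\le(1+1/C_1)^k-1\le1/(4C_0)$$
for $C_1$ large enough. So the inequality holds on a set of $t$ of length at most $2kC_1u$. Fubini's theorem and a sum over $\mathcal V$ prove (11).

*Step 2: Gaps.* By (3), $g_c-g_b=F_{c,b}/(Z_cZ_b)$, where $F_{c,b}$ is a polynomial of degree at most $2S$. We may assume that $(1+u)^{2S}\le3/2$, since the lemma is trivial for larger $u$. Then $Z_cZ_b$ grows by a factor of at most $3/2$ from $\theta$ to any point of $N(\theta,u)$.

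Suppose that, on $N(\theta,u)$, every $F_{c,b}$ stays within $|F_{c,b}(\theta)|/4$ of its value at $\theta$. Taking $c$ optimal at $\theta$, we get $\Delta_b(\theta')\ge\frac34\cdot\frac23\,\Delta_b(\theta)$ on $N(\theta,u)$. Thus $\xi(\theta)\ge u$.

*Step 3: Rescaling.* Fix $\theta_0\in\Theta$. In each row, drop a largest coordinate of $\theta_0$, and parametrize models by $y_i=\theta_i/\theta_{0,i}-1$ for the remaining ones. In these variables:

- the sets $N(\theta_0,1/5)$ and $N(\theta_0,1/4)$ lie in $[-1,1]^m$ and contain a cube of side $1/C$;
- if $\theta\in N(\theta_0,1/4)$, then $N(\theta,u)$ lies in the cube of radius $2u$ around $\theta$.

Steps 1 and 2 therefore give
$$\operatorname{vol}\big(\{\xi<u\}\cap N(\theta_0,1/4)\big)\le Cu\,\omega(\theta_0),\qquad\text{where }\omega(\theta_0)=\prod_i\theta_{0,i}.$$
The same parametrization shows that $\operatorname{vol}N(\theta,1/5)\ge\omega(\theta)/C$ for all $\theta$.

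*Step 4: Averaging.* If $\theta_0\in N(\theta,1/5)$, then $\theta\in N(\theta_0,1/4)$. The values of $\pi/\omega$ at these two points are then within a constant factor, by the Dirichlet form of $\pi$. Hence
$$\begin{aligned}\int\psi\,\mathbf 1\{\xi<u\}\,d\Pi&\le C\iint\frac{\psi(\theta)\pi(\theta)}{\omega(\theta)}\,\mathbf 1\{\xi(\theta)<u,\ \theta_0\in N(\theta,1/5)\}\,d\theta_0\,d\theta\\&\le C\int\frac{\bar\psi(\theta_0)\pi(\theta_0)}{\omega(\theta_0)}\operatorname{vol}\big(\{\xi<u\}\cap N(\theta_0,1/4)\big)\,d\theta_0\le Cu\int\bar\psi\,d\Pi.\end{aligned}$$
∎

## B Analysis of duels: Proof of Proposition 8

Constants depend on $\eta$ and $\gamma$. We let the duel run forever and count its pseudo-regret only up to the horizon.

*Step 1: The cost of sampling.* Reaching a circuit $a$ takes at most $C$ steps in expectation. While following $a$, we have $g^*-r(x)=\Delta_a+\mathcal L_\theta h_a(x)$. By optional stopping, sampling $a$ or committing to it costs at most $C$, plus $\Delta_a$ times the expected time spent following it before the horizon.

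Round $j$ lasts at least $\delta_j^{-2}$ steps, so at most $C\log T$ rounds start before the horizon. The pseudo-regret is thus at most $C\log T$, plus $\Delta$ times the expected time spent following $b$. This settles the case $\Delta<T^{-1/2}$. From now on, $\Delta\ge T^{-1/2}$.

Under a circuit $a$, the return times to a pair $x$ are i.i.d., with mean $1/\mu_a(x)$ and bounded variance. The first visit also has a bounded second moment. If all quotas satisfy $n_x\le N\mu_a(x)$ with $N\ge1$, each quota is filled at a time with mean at most $N+C$ and variance at most $CN$. So sampling takes at most $N+C\sqrt N$ steps in expectation.

In particular, the challenger is followed for at most $(1+o(1))N_j$ steps in expectation, and a whole verification takes at most $CK\log T/\delta_j^2$. Given the past, the outcomes kept are independent samples of their rows.

*Step 2: Errors.* Call a screening **accurate** if it estimates $g_c-g_b$ within $\gamma\delta_j$. By Chebyshev's inequality and the Lipschitz property of gains, this fails with probability at most $CK^{-3}$.

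In a verification, let $Y$ be the error on $g_a-g_{a'}$, with $Y=\infty$ if an empirical row has a zero entry. We claim that, for fixed $t\in(0,1]$ and uniformly in $j$,
$$\mathbf P(|Y|\ge t\delta_j)\le C\exp\big(-(1-o(1))\,t^2(1+10\gamma)\,\ell_j\big).\tag{12}$$
Every pair of $a\cup a'$ has at least $\ell_j/(C\delta_j^2)$ samples. By Hoeffding's inequality, all their empirical coordinates are within $C\delta_j$ of the truth, except with probability $Ce^{-2\ell_j}$. In that case, $Y$ is within $C\delta_j^2$ of its linearization given by (5).

This linearization is a sum of independent centered variables, each bounded by $C\delta_j^2/\ell_j$. Its variance is at most
$$\sum_{x\in a'\setminus a}\frac{\mu_{a'}(x)^2\,v_{a'}(x)}{N_j\,\mu_{a'}(x;\hat\theta)}+\frac{C\delta_j^2}{K\ell_j}=\frac{(1+o(1))\,\delta_j^2}{2(1+10\gamma)\,\ell_j}.$$
Since $\delta_j\le\delta\to0$, Bernstein's inequality gives (12). We use it twice.

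- Take $t=1-2\gamma$, for which $t^2(1+10\gamma)>1$. Once reached, round $j$ commits to $b$ with probability at most $Ce^{-\ell_j}\le C/(T\delta_j^2)$.
- Call a verification **proper** if it follows an accurate screening. Its leader is then $c$, and $\Delta\ge(1-\gamma)\delta_j$. Taking $t=\gamma$, it commits with probability $1-o(1)$. So the expected number of proper verifications is at most $1+o(1)$.

*Step 3: Accounting.* Let $P_j$ be the probability of reaching round $j$, and let $j^*$ be the first index with $\delta_j\le\Delta/(1+\gamma)$. For $j\ge j^*$, an accurate screening triggers a verification, so the round commits with probability $1-o(1)$. Summing geometric series,
$$M:=\Delta\sum_j\frac{P_j}{\delta_j^2}\le\frac{C\Delta}{\delta_{j^*}^2}\le\frac{C\Delta}{\min\{\Delta,\delta\}^2},\qquad\Delta\sum_{j>j^*}\frac{P_j}{\delta_j^2}=o(1)\,\frac{\Delta}{\delta_{j^*}^2}.$$
Screenings cost at most $CK^3M$. A commitment to $b$ costs at most $T\Delta$, so these commitments cost at most $CM$ in total. Verifications that are not proper cost at most $CK^{-2}M\log T$. These three contributions are $o(M\log T)$.

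If $\Delta>\delta$, then $M\le C\log^{1/4}T$. Proper verifications cost at most $CM\log T$, and the total is at most $C\log^{5/4}T$.

If $\Delta\le\delta$, then $M\le C/\Delta$, and proper verifications after round $j^*$ cost $o(\log T)/\Delta$. A proper verification in a round $j\le j^*$ satisfies
$$\frac{1-\gamma}{1+\gamma}\,\Delta\le\delta_j\le\frac{\Delta}{1-\gamma}.$$
Its cost is therefore at most
$$(1+o(1))\,\Delta N_j\le(1+10\gamma)\Big(\frac{1+\gamma}{1-\gamma}\Big)^2\sigma^2_{c,b}\,\varphi_T(\Delta)+\frac{o(\log T)}\Delta.$$
The leading factor is at most $1+20\gamma$ for $\gamma<1/10$. There are at most $1+o(1)$ such verifications in expectation, which proves the proposition. ∎
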